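# Marginalizing a Poisson Driven Cox Process in Any Dimension: An Algorithm and a Square Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Walker integrated the hidden Poisson process $Y$ out of a Cox process on the line with intensity $\beta_0+wY(t)$, and left the multidimensional case open. We show that this case has a computational threshold. In every dimension $d\ge2$, the marginal likelihood of $M$ events can be approximated to small relative error in randomized polynomial time when $\beta_0/w$ exceeds $\sqrt M$ by a logarithmic factor. Approximation is NP-hard as soon as the exponent $1/2$ is lowered. For data drawn from the model no background is needed, and quasi-polynomial time suffices for fixed parameters with a parent intensity bounded away from zero. The algorithm is formulated for general shot noise Cox processes. It rests on a dimension-free theorem: a sum of $N$ independent vectors, each confined to a set of diameter $c/\sqrt{\log N}$, becomes log-concave when standard Gaussian noise is added, and the associated Gibbs samplers mix in polynomial time.

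## 1 Introduction

A Cox process is a Poisson process whose intensity is random, and it is the usual model for over-dispersed point patterns. In the shot noise family the intensity is
$$\Lambda(t)=\beta(t)+\sum_l k(t,s_l),$$
where the parents $(s_l)$ form an unobserved Poisson process; see Neyman and Scott (1958) and Møller (2003). The likelihood is an integral over all configurations of parents. Expanding it over partitions of the $M$ observed events takes exponential time. In practice it is replaced by a composite likelihood, as in Guan (2006), or estimated by Markov chain Monte Carlo with no polynomial bound on the running time; see Møller and Waagepetersen (2004).

Wang and Walker (2023) found a case in which the integral can be done. They work on the line with
$$\Lambda(t)=\beta_0+wY(t),\qquad Y(t)=\sum_l\mathbf 1(s_l\le t),$$
allow an arbitrary parent intensity $\gamma$, and obtain the likelihood from a recursion with $O(M^3)$ steps. They name the extension to several dimensions as the next problem. The model itself extends at once, by reading $s\le t$ coordinatewise in a box of $\mathbb R^d$. We call this the orthant model.

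Our main result is an algorithm which approximates the marginal likelihood of a shot noise Cox process, and samples the parents from their posterior. Its cost is polynomial apart from one factor. That factor is exponential only in the number of regions between which the data can distinguish the position of a single parent.

For the orthant model this gives polynomial time for every data set when $\beta_0/w\ge\sqrt M\log n$, where $n$ bounds the numbers of events and expected parents. The exponent is sharp, since for $d\ge2$ and any $\delta>0$ the problem is NP-hard under the restriction $\beta_0/w\ge M^{1/2-\delta}$. Data from the model are much easier than this worst case. For them, with any $\beta_0\ge0$, the cost is polynomial when $\gamma/w\ge\log^{d+2}n$, and quasi-polynomial whenever $\gamma/w$ is bounded away from zero. We know of no earlier sub-exponential guarantee in these regimes.

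The difficulty is that the posterior is a strongly interacting repulsive system. Although each parent is faint, its total interaction with the others is of the order of the cluster size, which we allow to be a power of $n$. Algorithms for repulsive gases, such as those of Michelen and Perkins (2022), need this total to be bounded. Spectral gaps at all densities are known when $1-e^{-\phi}$ is positive definite, $\phi$ being the pair interaction; see Kondratiev et al. (2013), and Chen and Wang (2026) for a related discrete theory. In the plane that condition already fails with two incomparable events. Spectral criteria for spin systems require either a narrow spectrum (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022) or few outlying eigenvalues (Koehler et al., 2022; Mikulincer and Sohn, 2025). Our Theorem 1 restricts neither the number nor the size of the repulsive eigenvalues. Its logarithmic factor parallels that in the smoothing parameter of a lattice (Micciancio and Regev, 2007).

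Section 2 fixes the notation, and Section 3 introduces a smoothed likelihood. Section 4 proves that the Gibbs sampler for the smoothed model converges quickly. Section 5 removes the smoothing and gives the algorithm. Section 6 treats the orthant model, including the lower bound, and the Matérn cluster process.

## 2 Model and Background

Let the parents be a Poisson process with finite intensity measure $\Gamma(ds)=\gamma(s)\,ds$, of total mass $|\Gamma|$. Let $\beta$ and $k(\cdot,s)$ be non-negative and integrable on a window $W\subset\mathbb R^d$. We observe the events $x=(t_1,\ldots,t_M)$ in $W$ and write $\Lambda_i=\Lambda(t_i)$. The marginal likelihood is
$$p_X(x)=\mathrm E\Big[\prod_{i=1}^M\Lambda_i\,\exp\Big\{-\int_W\Lambda(t)\,dt\Big\}\Big]=\exp\Big\{-|\Gamma|-\int_W\beta(t)\,dt\Big\}\,Z,$$
where, with $\alpha(ds)=\exp\{-\int_Wk(t,s)\,dt\}\,\Gamma(ds)$,
$$Z=\sum_{N\ge0}\frac1{N!}\int\prod_{i=1}^M\Lambda_i\ \alpha(ds_1)\cdots\alpha(ds_N).\tag{1}$$
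We assume $Z>0$. Normalizing (1) gives the posterior $\Pi$ of the parents.

The input consists of finitely many cells of the parent space, on each of which the vector $(k(t_i,s))_{i\le M}$ is constant. We are given these vectors, the $\beta(t_i)$ and the $\alpha$-masses of the cells as rational numbers. Thus deterministic integrals of $\gamma$ are regarded as available, as they are in the recursion on the line. Cells of zero mass are dropped.

For the orthant model the coordinates of the events determine at most $(M+1)^d$ cells. A smooth positive kernel can be put in this form on a fine grid, since a relative error $\varepsilon/M$ in the values $k(t_i,s)$ changes (1) by a relative error $O(\varepsilon)$.

Fix an integer $n\ge\max\{2,M+|\alpha|\}$. Replacing $\alpha$ by $\lambda\alpha$ turns $Z$ into $e^{\lambda|\alpha|}Q(\lambda)$, where $Q(\lambda)$ is the mean of $\prod_i\Lambda_i$ under a Poisson process of intensity $\lambda\alpha$. By the moment–cumulant formula, $Q$ is a polynomial of degree at most $M$ with non-negative coefficients. Hence the number $N$ of parents satisfies $\mathrm E_\Pi2^N\le e^{|\alpha|}2^M\le e^n$, and so
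$$\Pi(N>10n)\le2^{-8n}.\tag{2}$$

We use two classical inequalities, both found in Brascamp and Lieb (1976). The Prékopa–Leindler inequality says that if non-negative measurable functions on $\mathbb R^p$ satisfy $f_3((y+y')/2)\ge\{f_1(y)f_2(y')\}^{1/2}$ for all $y,y'$, then $\int f_3\ge(\int f_1\int f_2)^{1/2}$.

The Brascamp–Lieb inequality concerns a probability density proportional to $he^{-\Phi}$, with $h$ log-concave and $\Phi$ smooth with uniformly positive definite Hessian. For smooth bounded $F$ with bounded gradient it gives
$$\operatorname{Var}F\le\mathrm E\,\langle(\nabla^2\Phi)^{-1}\nabla F,\nabla F\rangle.\tag{3}$$
This is their Theorem 4.1, applied after approximating $-\log h$ by smooth convex functions.

Throughout, $g$ is a standard Gaussian vector. The constants $c$ and $c_0$ are absolute, and $C$ depends at most on $d$.

The plan is to add independent Gaussian noise to each $\Lambda_i$, which leaves the mean of $\prod_i\Lambda_i$ unchanged. We prove that the noisy intensity has a log-concave law. To do so we take two copies of the parents and condition on their union, an idea going back to Ginibre (1970). What remains is a symmetric distribution on signs, which can be studied through its Fourier transform.

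## 3 Smoothing of the Intensity

Choose levels $\ell_1,\ldots,\ell_M>0$, to be thought of as likely lower bounds for the $\Lambda_i$. Define a distance between parent locations by
$$D(s,s')^2=\sum_{i=1}^M\frac{\{k(t_i,s)-k(t_i,s')\}^2}{\ell_i^2}.$$
It measures how well the data distinguish one parent at $s$ from one at $s'$. Suppose that the cells are grouped into classes $B_1,\ldots,B_r$ such that
$$D(s,s')\le c/\log n\quad\text{whenever $s$ and $s'$ lie in the same class.}\tag{4}$$

Put $\tau=\lceil8\sqrt{\log n}\,\rceil$. In this section and in Section 5 we multiply $\beta(t_i)$ and $k(t_i,\cdot)$ by $\tau/\ell_i$, keeping $\alpha$ fixed. This changes $Z$ by a known factor, leaves $\Pi$ unchanged, and makes every level equal to $\tau$. The vectors $v(s)=(k(t_i,s))_{i\le M}$ of one class then have Euclidean diameter at most
$$\kappa=c\tau/\log n\le10c/\sqrt{\log n}.\tag{5}$$

For $\nu\in\mathbb N^r$, let $\mathrm E_\nu$ refer to $|\nu|=\sum_j\nu_j$ independent parents, of which $\nu_j$ are drawn from the normalized restriction of $\alpha$ to $B_j$. Then
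$$Z=\sum_\nu Z_\nu,\qquad Z_\nu=a_\nu\,\mathrm E_\nu\prod_i\Lambda_i,\qquad a_\nu=\prod_j\frac{\alpha(B_j)^{\nu_j}}{\nu_j!}.$$

Let $\varphi(z)=\mathrm E(z+g_1)_+$. For $z\ge0$ we have $z\le\varphi(z)\le z+e^{-z^2/2}$, and hence
$$\varphi(z)\le(1+n^{-2})z\qquad\text{for }z\ge\tau/4.\tag{6}$$
The smoothed and restricted versions of $Z_\nu$ are
$$Z_\nu^+=a_\nu\,\mathrm E_\nu\prod_i\varphi(\Lambda_i),\qquad Z_\nu^*=a_\nu\,\mathrm E_\nu\prod_i\Lambda_i\mathbf 1(\Lambda_i\ge\tau),$$
so that $Z_\nu^*\le Z_\nu\le Z_\nu^+$. We write $\mu_\nu$ for the law of the independent parents reweighted by $\prod_i\varphi(\Lambda_i)$.

## 4 Convergence Results

### 4.1 Random Signs

The Fourier transform of a sum of vectors with random signs is a product of cosines. It can have exponentially many peaks, of either sign. The first lemma shows that the peaks away from the origin carry little mass relative to the total, however small that total is.

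**Lemma 1**. Let $v_1,\ldots,v_N\in\mathbb R^p$ satisfy $|v_l|^2\le1/(64\log4N)$, and put $f(y)=e^{-|y|^2/2}\prod_l|\cos\langle v_l,y\rangle|$. For every unit vector $\mathbf e$ and every $t\ge0$,
$$\int_{\langle\mathbf e,y\rangle\ge t}f(y)\,dy\le2e^{-t^2/4}\int f(y)\,dy.$$

The product of cosines can therefore be treated almost as a positive weight, and this yields a covariance bound.

**Lemma 2**. There is $c_0>0$ with the following property. Let the $p\times N$ matrix $V$ have columns of squared length at most $c_0/\log2N$. Let $\sigma\in\{-1,1\}^N$ have probabilities proportional to $\exp(-|V\sigma|^2/2)$. Then, for all $u\in\mathbb R^N$ and $a\in\mathbb R^p$,
$$\mathrm E\big(\langle u,\sigma\rangle+\langle a,V\sigma\rangle\big)^2\le\tfrac32|u|^2+|a|^2.$$

Both lemmas are proved in the Appendix. It is essential below that the coefficient of $|a|^2$ is exactly one.

### 4.2 Convergence of the Gibbs Sampler

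**Theorem 1**. Let $s_1,\ldots,s_N$ be independent variables with finitely many values. Let $S=\sum_lv_l(s_l)\in\mathbb R^p$, where the range of each map $v_l$ has squared diameter at most $c_0/\log2N$. Let $h\ge0$ be log-concave and not almost everywhere zero, and let $\mu$ be the law of $(s_1,\ldots,s_N)$ reweighted by $\mathrm E_g\,h(S+g)$. Then:

(i) under the original law, $S+g$ has a log-concave density;

(ii) for all real functions $u_1,\ldots,u_N$,
$$\operatorname{Var}_\mu\sum_lu_l(s_l)\le\tfrac32\sum_l\operatorname{Var}_\mu u_l(s_l);$$

(iii) the random scan Gibbs sampler for $\mu$ has spectral gap at least $1/(2N^{3/2})$.

**Proof**. Let $\mu_y$ be the original law conditioned on $S+g=y$, that is, reweighted by $\exp(-|S-y|^2/2)$. Take independent $s,s'$ from $\mu_y$ and condition on all the unordered pairs $\{s_l,s_l'\}$. Then $v_l(s_l)-v_l(s_l')=\sigma_l\Delta_l$, where the $\Delta_l$ are fixed and $\sigma_l$ records the order of the pair. If $s_l=s_l'$, we take $\sigma_l$ to be an independent fair sign.

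The product of the original probabilities does not depend on $\sigma$, and
$$|S-y|^2+|S'-y|^2=2\Big|\frac{S+S'}2-y\Big|^2+\frac12\Big|\sum_l\sigma_l\Delta_l\Big|^2.$$
So $\sigma$ has the law in Lemma 2, with columns $\Delta_l/\sqrt2$. Put $U=\sum_lu_l(s_l)$. Applying the lemma with $\sqrt2a$ in place of $a$, and averaging over the pairs, gives
$$\mathrm E\big(U-U'+\langle a,S-S'\rangle\big)^2\le\tfrac32\sum_l\mathrm E\{u_l(s_l)-u_l(s'_l)\}^2+2|a|^2.$$
Dividing by two,
$$\operatorname{Var}_y\big(U+\langle a,S\rangle\big)\le\tfrac32\sum_l\operatorname{Var}_yu_l(s_l)+|a|^2.\tag{7}$$

Write $e^{-\Phi}$ for the density of $S+g$. Differentiation gives $\nabla^2\Phi(y)=I-\operatorname{Cov}_yS$, so (7) with $U=0$ proves (i).

Now use (7) with $u_l=\theta\langle a,v_l\rangle$ and with $(1-\theta)a$ in place of $a$. It gives
$$\operatorname{Var}_y\langle a,S\rangle\le\{CN\theta^2+(1-\theta)^2\}|a|^2.$$
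Taking $\theta>0$ small shows that $\nabla^2\Phi$ is uniformly positive definite.

The law $\mu$ is the mixture of the $\mu_y$ in which $y$ has density proportional to $he^{-\Phi}$. The function $F(y)=\mathrm E_yU$ has gradient $\operatorname{Cov}_y(U,S)$. Since $\langle H^{-1}b,b\rangle=\sup_a\{2\langle a,b\rangle-\langle Ha,a\rangle\}$ for positive definite $H$, (7) gives
$$\operatorname{Var}_yU+\langle(\nabla^2\Phi)^{-1}\nabla F,\nabla F\rangle=\sup_a\big\{\operatorname{Var}_y(U+\langle a,S\rangle)-|a|^2\big\}\le\tfrac32\sum_l\operatorname{Var}_yu_l(s_l).$$
Average over $y$. By (3), the left side then dominates $\mathrm E\operatorname{Var}_yU+\operatorname{Var}F=\operatorname{Var}_\mu U$. Also $\mathrm E\operatorname{Var}_yu_l\le\operatorname{Var}_\mu u_l$. This proves (ii).

Property (ii) is the spectral independence of Anari et al. (2020). We deduce (iii) by the martingale form of their argument; see Chen and Eldan (2022). Conditioning on some coordinates gives a law of the same form, so (ii) still holds for it.

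Suppose $j$ coordinates are free. For a function $f$, put $u_l=\mathrm E(f\mid s_l)$ for each free $l$. Then
$$\sum_l\operatorname{Var}u_l=\operatorname{Cov}\Big(f,\sum_lu_l\Big)\le\Big(\tfrac32\operatorname{Var}f\,\sum_l\operatorname{Var}u_l\Big)^{1/2},$$
so $\sum_l\operatorname{Var}u_l\le\frac32\operatorname{Var}f$. Revealing a uniformly chosen free coordinate thus leaves, on average, at least a fraction $1-3/(2j)$ of the variance. Repeating until one coordinate is left,
$$\frac1N\sum_l\mathrm E\operatorname{Var}(f\mid s_{-l})\ge\prod_{j=2}^N\Big(1-\frac3{2j}\Big)\operatorname{Var}f=\frac{1}{N4^{N-1}}\binom{2N-2}{N-1}\operatorname{Var}f\ge\frac{\operatorname{Var}f}{2N^{3/2}}.$$
The left side is the Dirichlet form of the Gibbs sampler. $\square$

By (5), we may choose $c$ so small that $2\kappa^2\le c_0/\log20n$. Theorem 1 then applies to every $\mu_\nu$ with $1\le|\nu|\le10n$, with $h(y)=\prod_i(\beta(t_i)+y_i)_+$.

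## 5 Marginal Likelihood

### 5.1 Removing the Smoothing

Smoothing adds weight to configurations with low intensity, and these might dominate $Z_\nu^+$ while being negligible in $Z_\nu$. A second use of two copies rules this out.

**Lemma 3**. If $c$ is small enough and $|\nu|\le10n$, then $Z_\nu^+Z_\nu^*\le6Z_\nu^2$.

**Proof**. Take two independent sets of parents under $\mathrm E_\nu$, with intensities $\Lambda$ and $\Lambda'$, and put $\bar\Lambda=(\Lambda+\Lambda')/2$. Then
$$Z_\nu^+Z_\nu^*\le a_\nu^2\,\mathrm E\prod_i\varphi(\Lambda_i)\varphi(\Lambda_i')\mathbf 1(\bar\Lambda_i\ge\tau/2).\tag{8}$$
Condition on the unordered pairs. This fixes $\bar\Lambda$, and we may suppose that all $\bar\Lambda_i\ge\tau/2$. We have
$$(\Lambda,\Lambda')=(\bar\Lambda,\bar\Lambda)+\tfrac12\sum_l\sigma_l(\Delta_l,-\Delta_l)$$
with independent fair signs.

Reweight the signs by $\prod_i\varphi(\Lambda_i)\varphi(\Lambda_i')$. The resulting law is symmetric, so $\Lambda_i$ has mean $\bar\Lambda_i$. Theorem 1 applies to it in $\mathbb R^{2M}$. It also applies after any exponential tilt by $\Lambda_i$, since such a tilt only changes the underlying independent probabilities. The cumulant generating function of $\Lambda_i$ therefore has second derivative everywhere at most
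$$\tfrac38\sum_l\Delta_{li}^2\le\tfrac38\kappa\sum_l|\Delta_{li}|\le\tfrac34\kappa\bar\Lambda_i,$$
where the last step uses $k\ge0$. By Chernoff's bound and (5),
$$\mathrm P\big(|\Lambda_i-\bar\Lambda_i|>\bar\Lambda_i/2\big)\le2e^{-\bar\Lambda_i/(6\kappa)}\le2n^{-1/(12c)}\le\frac1{2n}.$$
So at least half of the weight in (8) comes from pairs for which every $\Lambda_i$ and $\Lambda_i'$ is at least $\tau/4$. For these pairs, (6) gives $\prod_i\varphi(\Lambda_i)\varphi(\Lambda_i')\le e\prod_i\Lambda_i\Lambda_i'$. Hence (8) is at most $2eZ_\nu^2$. $\square$

### 5.2 The Algorithm

**Algorithm 1: Approximate the marginal likelihood**

For each $\nu\in\mathbb N^r$ with $|\nu|\le10n$:

1. Run the Gibbs sampler for $\mu_\nu$. Estimate $A_\nu=Z_\nu/Z_\nu^+$ to additive error $\varepsilon/200$ by averaging $\prod_i\Lambda_i/\varphi(\Lambda_i)$.
2. Discard $\nu$ if the estimate $\hat A_\nu$ is below $1/20$.
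3. Otherwise estimate $Z_\nu^+$ to relative error $\varepsilon/9$, by fixing the parents one at a time.

Return the sum of $\hat A_\nu\hat Z_\nu^+$ over the retained $\nu$, multiplied by the known factors from Sections 2 and 3.

**Theorem 2**. Consider any shot noise Cox process and data set as in Section 2, and let $2^{-n}\le\varepsilon<1$. Suppose we are given levels with
$$\Pi(\Lambda_i<\ell_i\text{ for some }i)\le\varepsilon/10,\tag{9}$$
and $r$ classes satisfying (4). Then, with probability at least $9/10$, Algorithm 1 returns $p_X(x)$ to relative error at most $\varepsilon$. Its running time is $(11n)^r$ times a polynomial in $n$, $1/\varepsilon$ and the input length. In the same time, the numbers of parents in the cells can be sampled within total variation distance $\varepsilon$ of their posterior law.

**Proof**. There are at most $(11n)^r$ vectors $\nu$. Since $\varphi(0)\le\varphi(z)\le z+1$ for $z\ge0$, the negative logarithm of the smallest probability under $\mu_\nu$ is polynomially bounded. So Theorem 1 provides approximate samples in polynomial time, from $\mu_\nu$ and from any of its conditional laws. Step 1 averages a variable with values in $[0,1]$ and mean $A_\nu$.

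Step 3 is the reduction from counting to sampling of Jerrum et al. (1986). If there are $J$ cells, sampling identifies a cell to which the first parent belongs with probability at least $1/(2J)$. It also estimates this probability to any inverse polynomial relative error. We fix the parent there and continue. The product of these conditional probabilities estimates the $\mu_\nu$-probability of the final configuration, whose unnormalized weight is known. This gives $\hat Z_\nu^+$. Repetition makes all the estimates accurate simultaneously, with probability at least $1-\varepsilon/10$.

Call $\nu$ good if $|\nu|\le10n$ and $Z_\nu^*\ge Z_\nu/2>0$. By (2) and (9), the other vectors have total posterior probability at most $2^{-8n}+\varepsilon/5\le\varepsilon/4$. By Lemma 3, a good $\nu$ has $A_\nu\ge1/12$ and is retained. Every retained $\nu$ has $A_\nu\ge9/200$, so $\hat A_\nu$ has relative error at most $\varepsilon/9$. The ratio of the output to the true value thus lies between $(1-\varepsilon/4)(1-\varepsilon/9)^2$ and $(1+\varepsilon/9)^2$.

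To sample, choose a retained $\nu$ with probability proportional to $\hat A_\nu\hat Z_\nu^+$. Draw from $\mu_\nu$ and accept with probability $\prod_i\Lambda_i/\varphi(\Lambda_i)$, making at most $C\log(2/\varepsilon)$ attempts. An accepted exact draw has the posterior law given $\nu$. Discarding and estimating the weights each cost at most $\varepsilon/4$ in total variation, and failed estimates cost $\varepsilon/10$. The remaining errors can be made less than $\varepsilon/4$. $\square$

## 6 Illustrations

We return to the original scale for $\beta$ and $k$.

### 6.1 The Orthant Model

Take $W=\prod_{j\le d}[0,T_j]$, with parents in $W$, $\beta=\beta_0$ and $k(t,s)=w\mathbf 1(s\le t)$.

**Theorem 3**. In the orthant model, levels and classes satisfying (4) and (9) can be constructed as follows.

(a) If $\beta_0>0$, then for every $\gamma$ and every data set we can take
$$r\le\big\{1+CM(w/\beta_0)^2\log^2n\big\}^d.$$

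(b) Let $\beta_0\ge0$ and $\gamma\ge\gamma_0>0$, and let the data come from the model. Fix $0<\eta<1$ and an integer $n\ge\max\{2,\ |\Gamma|+3\,\mathrm EM/\eta,\ 1/\varepsilon\}$. With probability at least $1-\eta$, Theorem 2 applies with
$$r\le\Big\{1+\frac{Cw}{\eta\gamma_0}\log^{d+2}n\Big\}^d.$$

So the running time is polynomial in (a) when $\beta_0/w\ge\sqrt M\log n$. For fixed $\eta$ it is polynomial in (b) when $\gamma_0/w\ge\log^{d+2}n$.

Now fix any $\beta_0$ and $w$, and any polynomial $\gamma\ge\gamma_0$, and let $W=[0,T]^d$. With $\eta$ and $\varepsilon$ fixed, the time in (b) is $\exp\{O((\log T)^{(d+1)^2})\}$, while the expected number of events grows at least as $T^{2d}$.

**Proof**. Given levels and a set $I$ of exceptional events, put
$$\psi=\sum_{i\notin I}\frac{w^2}{\ell_i^2},\qquad F_j(u)=\sum_{i\notin I}\frac{w^2}{\ell_i^2}\mathbf 1(u\le t_{ij}),\qquad\zeta=\frac{c^2}{d\log^2n}.$$
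Cut the $j$th axis at the coordinates of the exceptional events, and wherever $\lfloor F_j/\zeta\rfloor$ changes. Within each resulting box the exceptional events contribute nothing to $D$, and
$$D(s,s')^2\le\sum_j|F_j(s_j)-F_j(s_j')|\le d\zeta.$$
Thus (4) holds with
$$r\le(1+|I|+\psi/\zeta)^d.\tag{10}$$
Part (a) follows on taking $\ell_i=\beta_0$ and $I$ empty.

For (b), Markov's inequality gives $n\ge M+|\alpha|$ except with probability $\eta/3$. Put $\rho(t)=\mathrm E\Lambda(t)$, and call an event exceptional if $\rho(t_i)<80w\log n$. For such an event let $\ell_i$ be the smallest positive value of $\Lambda_i$, namely $\beta_0$, or $w$ if $\beta_0=0$. The posterior never violates these levels.

For the other events take $\ell_i=\rho(t_i)/2$. At their locations the Poisson lower tail bound gives
$$\mathrm P\{\Lambda(t)<\rho(t)/2\}\le e^{-\rho(t)/(8w)}\le n^{-10}.$$
The mean of the left side of (9), over the data, is the probability that some event violates its level. This is at most the expected number of such events, and so at most $n^{-10}\,\mathrm EM$. By Markov's inequality, (9) fails with probability at most $10n^{-8}\eta/3\le\eta/3$.

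The events have mean intensity $\rho$, so
$$\mathrm E(|I|+\psi/\zeta)\le C\log^2n\int_W\min\{\rho,w^2/\rho\}\,dt.$$
Since $\rho(t)\ge w\gamma_0\prod_jt_j$, the integrand is at most $w(\gamma_0\prod_jt_j)^{-\theta}$ for every $0<\theta<1$. Choose $\theta=1-1/\log(en)$ and use $\gamma_0|W|\le n$. The integral is then at most $e(w/\gamma_0)\log^d(en)$. A last use of Markov's inequality, with (10), completes the proof. $\square$

### 6.2 Sharpness of the Threshold

**Theorem 4**. Fix $d\ge2$ and $\delta>0$. In the orthant model with $\gamma\equiv1$, it is NP-hard to approximate $p_X(x)$ within a factor of two. This remains true for inputs with $\beta_0/w\ge M^{1/2-\delta}$ and $|\Gamma|\le M$.

The reduction is given in the Appendix. Unless $\mathrm P=\mathrm{NP}$, the recursion of Wang and Walker therefore has no polynomial time analogue in the plane which is valid for all data sets. Unless $\mathrm{NP}=\mathrm{RP}$, the exponent $1/2$ obtained from Theorem 3(a) cannot be lowered.

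### 6.3 The Matérn Cluster Process

Let $\beta=0$ and $k(t,s)=w\mathbf 1(|t-s|\le R)$, with parents of constant intensity on the $R$-neighbourhood of a box $W$. The balls around the events define $O(M^d)$ cells. Write $m_1$ for the mean cluster size and $m_2$ for the mean number of clusters covering a point. Take $n$ as in Theorem 3(b), and suppose that
$$m_2\ge C(1+m_1)\log^2n$$
for a sufficiently large $C$.

Use the levels $\ell_i=wm_2/2$. As above, (9) holds with probability $1-O(1/n)$ for data from the model. Cover $W$ by $O(n)$ cubes of side $R$. Poisson upper tail bounds show that, with probability $1-O(1/n)$, each cube has $O(m_2)$ parents within distance $R$ and contains $O((1+m_1)m_2)$ events. Then $D(s,s')^2=O((1+m_1)/m_2)$ for all $s$ and $s'$. So one class suffices and the running time is polynomial, although the cluster size may be a power of $n$.

## 7 Discussion

On the line, the hidden process of the orthant model can always be integrated out efficiently. In higher dimensions the worst case cost depends on whether one parent is visible in the data. The relative jump $w/\beta_0$ has to be compared with the relative sampling error $M^{-1/2}$, and Theorems 3 and 4 show that this comparison gives the exact exponent.

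Theorem 1 is not specific to point processes. With Gaussian $h$ it covers Ising models with arbitrary external fields and any negative semidefinite interaction whose diagonal entries are at most a small multiple of $1/\log N$ in size. Some dependence on $N$ is needed in part (i). Indeed, a smoothed binomial law with fixed step converges locally, after normalization, to a non-constant periodic function.

We have not optimized the constants or tested the algorithm numerically. It remains open whether the quasi-polynomial bound for fixed parameters can be made polynomial. For the Matérn cluster process, fixed parameters on a growing window are not covered by our polynomial bound.

## Appendix

**Proof of Lemma 1**. We first bound the mass of each peak in terms of its height, adapting Maurey's (1991) use of the Prékopa–Leindler inequality. For $m\in\mathbb Z^N$ let
$$K_m=\{y:\ \langle\mathbf e,y\rangle\ge t,\ \ |\langle v_l,y\rangle-\pi m_l|<\pi/2\text{ for all }l\}.$$
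These sets are convex, and they cover the part of the half-space where $f>0$. For $|\xi|,|\xi'|<\pi/2$,
$$0<\cos\xi\cos\xi'=\cos^2\frac{\xi+\xi'}2+\cos^2\frac{\xi-\xi'}2-1\le\cos^2\frac{\xi+\xi'}2\,\cos^2\frac{\xi-\xi'}2.$$
Together with the parallelogram law, this gives, for $y,y'\in K_m$,
$$\{f(y)f(y')\}^{1/2}\le f\Big(\frac{y+y'}2\Big)f\Big(\frac{y-y'}2\Big)\le\Big(\sup_{K_m}f\Big)f\Big(\frac{y-y'}2\Big).$$
The Prékopa–Leindler inequality, applied to $f\mathbf 1_{K_m}$ and its reflection, gives
$$\int_{K_m}f\le\Big(\sup_{K_m}f\Big)\int f.$$
It therefore suffices to show that $\sum_mf(y_m)\le2e^{-t^2/4}$ for any choice of one point $y_m$ in each non-empty $K_m$.

We count the peaks with the perceptron algorithm, as in the covering number bounds of Zhang (2002). Put $\delta=1/(64\log4N)$ and start from $z=0$. While some $l$ has $|\langle v_l,y_m-z\rangle|>1/4$, take the first such $l$ and add $\pm v_l/(4\delta)$ to $z$, with the sign of this inner product. Each step lowers $|y_m-z|^2$ by at least $1/(8\delta)-1/(16\delta)=1/(16\delta)$. So the procedure stops after $j\le16\delta|y_m|^2$ steps. Since $|y_m|\ge t$,
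$$e^{-|y_m|^2/2}\le e^{-t^2/4}e^{-j/(64\delta)}=e^{-t^2/4}(4N)^{-j}.$$

There are at most $(2N)^j$ sequences of $j$ steps. Fix one, with endpoint $z$, and consider all $m$ which produce it. If $\langle v_l,z\rangle$ is more than $1/4$ from $\pi/2+\pi\mathbb Z$, then $m_l$ is determined. Otherwise $m_l$ has at most two values, and $|\cos\langle v_l,y_m\rangle|\le1/2$. The sum of $\prod_l|\cos\langle v_l,y_m\rangle|$ over these $m$ is therefore at most one. Hence
$$\sum_mf(y_m)\le e^{-t^2/4}\sum_{j\ge0}(2N)^j(4N)^{-j}=2e^{-t^2/4}.\qquad\square$$

**Proof of Lemma 2**. Put $\delta=c_0/\log2N$, with $c_0\le1/128$ so that Lemma 1 applies. The left side of the claim depends only on $u+V^\top a$. With this vector fixed, the right side is smallest when $a=\frac32Vu$. By homogeneity we may thus assume that $|u|=1$ and $|a|\le\sqrt N$.

Write $\omega_l=\langle v_l,g\rangle$, where $v_l$ is the $l$th column of $V$. Completing the square and using $e^{-|z|^2/2}=\mathrm Ee^{\mathrm i\langle z,g\rangle}$ gives
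$$2^{-N}\sum_\sigma e^{\lambda\langle u,\sigma\rangle+\lambda\langle a,V\sigma\rangle-|V\sigma|^2/2}=e^{\lambda^2|a|^2/2}\,\mathrm E\Big[e^{-\mathrm i\lambda\langle a,g\rangle}\prod_l\cos(\omega_l-\mathrm i\lambda u_l)\Big].$$
Differentiate twice at $\lambda=0$. The required second moment equals $|a|^2+\mathrm ER/\mathrm EP$, where $P=\prod_l\cos\omega_l$ and
$$R=P\Big\{\sum_lu_l^2\sec^2\omega_l-\Big(\sum_lu_l\tan\omega_l-\langle a,g\rangle\Big)^2\Big\}.$$
On the event $G=\{\max_l|\omega_l|\le1/2\}$ we have $P>0$ and $R\le\sec^2(1/2)P\le1.3P$.

For the complement of $G$, let $P_I$ be the product of the cosines with indices outside $I$. Expanding the square and using $\sec^2-\tan^2=1$ gives
$$|R|+|P|\le2\big(1+\langle a,g\rangle^2\big)\sum_{|I|\le2}|P_I|.$$
Fix $I$ and reweight the law of $g$ by $|P_I|$. Lemma 1 applies, with the omitted vectors replaced by zero. Under the reweighted law it shows that $G^c$ has probability at most $\chi=4Ne^{-1/(16\delta)}$, and that $1+\langle a,g\rangle^2$ has $L^2$ norm at most $CN$.

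For small $c_0$ we have $\chi\le1/2$, so
$$\mathrm E|P_I|\le2\,\mathrm E[|P_I|;G]\le2.6\,\mathrm E[P;G].$$
There are at most $2N^2$ sets $I$. By the Cauchy–Schwarz inequality,
$$\mathrm E[|R|+|P|;G^c]\le CN^3\chi^{1/2}\,\mathrm E[P;G]\le0.05\,\mathrm E[P;G],$$
where $C$ is absolute and the last step holds for all $N$ once $c_0$ is small enough. Therefore $\mathrm ER/\mathrm EP\le1.35/0.95<3/2$. $\square$

**Proof of Theorem 4**. We reduce from finding the size $\iota$ of a largest independent set in a planar graph, which is NP-hard (Garey et al., 1976). We first encode the graph in an integer least squares problem, and then construct data whose likelihood reveals its optimum.

*The drawing.* By Tamassia and Tollis (1986), a planar graph can be drawn in polynomial time, on an integer grid of polynomial size, in the following way. Vertices are disjoint horizontal segments. Each edge is a vertical segment which joins the segments of its endpoints and meets no other vertex segment. After stretching the picture horizontally, lengthening the vertex segments slightly and shifting the edges, we may suppose that distinct edges use distinct columns.

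Multiply all coordinates by ten. We now define sets of consecutive lattice sites, called runs. The run $H_v$ is the segment of vertex $v$, extended by three sites at each end. An edge $e$ in column $j$, from $u$ in row $y_u$ up to $v$ in row $y_v$, gets two runs,
$$A_e=\{j\}\times[y_u-2,\,y_u+2],\qquad B_e=\{j+1\}\times[y_u+3,\,y_v+2].$$
Thus $A_e$ crosses $H_u$, and $B_e$ crosses $H_v$. The top of $A_e$ touches the bottom of $B_e$ diagonally. No other two runs meet a common $2\times2$ block of sites. Translate the runs into $\{3,\ldots,m-2\}^2$, where $m$ is large, polynomially bounded, and at least the number of vertices.

*The least squares problem.* For an array $Y$ on $\{1,\ldots,m\}^2$, extended by zero, put
$$\partial Y(j,y)=Y(j,y)-Y(j-1,y)-Y(j,y-1)+Y(j-1,y-1).$$
We associate this quantity with the block of four sites involved. The arrays of quadrant counts of point configurations are exactly the integer arrays with $\partial Y\ge0$.

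Define $Y^0$ by setting $\partial Y^0=0$ on blocks containing two sites of one run, $\partial Y^0=-1$ on blocks where some $A_e$ touches $B_e$, and $\partial Y^0=2$ on all other blocks. Then $|Y^0|\le2m^2$. Call an array $U$ valid if it is zero off the runs, takes values in $\{0,1\}$ on them, and satisfies $\partial(Y^0+U)\ge0$. Say that $U$ selects $v$ if it equals one at the left end of $H_v$. We claim that the selected sets of valid arrays are exactly the independent sets.

Let $U$ be valid. Along a horizontal run in row $y$, the blocks below the run make $U(j,y)-U(j,y-1)$ non-decreasing in $j$. The blocks above make $U(j,y)-U(j,y+1)$ non-increasing. At the two ends of the run, both differences equal $U$. So both are constant, with a common value $\xi\in\{0,1\}$. The same argument assigns a value $\xi$ to each vertical run.

It follows that, at a crossing, $U$ is the sum of the values of the two runs. The two crossings and the touching block of $e$ therefore give
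$$\xi(H_u)+\xi(A_e)\le1,\qquad\xi(H_v)+\xi(B_e)\le1,\qquad\xi(A_e)+\xi(B_e)\ge1.$$
Hence $u$ and $v$ are not both selected.

Conversely, let the $\xi(H_v)$ indicate an independent set. Put $\xi(A_e)=1-\xi(H_u)$ and $\xi(B_e)=1-\xi(H_v)$, and let $U$ be the sum of the indicators of the runs with $\xi=1$. Then $U$ takes values in $\{0,1\}$. The mixed difference of the indicator of a run is $\pm1$ on blocks containing exactly one of its sites, and zero elsewhere. Such a block meets no other run and has $\partial Y^0=2$, unless it is a touching block. On a touching block, $\partial U=\xi(A_e)+\xi(B_e)\ge1$. So $U$ is valid, which proves the claim.

Define a target array by $Y^*=Y^0$ off the runs and $Y^*=Y^0+1/2$ on them, with a further $1/(4m)$ added at the left end of each $H_v$. Let
$$\mathcal E(Y)=\sum_z\big[\{Y(z)-Y^*(z)\}^2-\{Y^0(z)-Y^*(z)\}^2\big].$$
With $U=Y-Y^0$, the three kinds of site contribute $U^2$, $U(U-1)$ and $U(U-1)-U/(2m)$ respectively.

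Call an integer value of $U$ forbidden if it is non-zero off the runs, or outside $\{0,1\}$ on them. A forbidden value contributes at least one, while all other sites together contribute at least $-1/2$. So every integer array with a forbidden value has $\mathcal E>0$. By the claim,
$$\min\{\mathcal E(Y):\ Y\text{ integer},\ \partial Y\ge0\}=-\iota/(2m).\tag{11}$$

*The data.* Fix an integer $A\ge15$ and put
$$b=m^A,\quad q=4m^6,\quad w=qb,\quad\beta_0=wb,\quad W=[0,m+1]^2\times[0,1+1/w]^{d-2}.$$
Identify the site $z$ with the point $(z_1,z_2,1/w,\ldots,1/w)$. For each site, $w\{b+Y^*(z)\}$ is a positive integer. Place that many events at distinct rational points whose first two coordinates lie in $(z_j-1/w,z_j]$ and whose other coordinates equal $1/w$.

Then $|\Gamma|\le M\le8m^8b^2$. So the instance has polynomial size, and $\beta_0/w=b\ge M^{1/2-\delta}$ once $A$ is large enough in terms of $\delta$.

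For any parent configuration, $Y$ is monotone. Hence $Y(t_i)\le Y(z)$ for the events placed at $z$, and $\int_WY\ge\sum_zY(z)$. The conditional log-likelihood is therefore at most
$$M\log\beta_0-\beta_0|W|+\sum_zG_z(Y(z)),\qquad G_z(y)=w\big[\{b+Y^*(z)\}\log(1+y/b)-y\big].\tag{12}$$
We have $G_z'(y)=q\{Y^*(z)-y\}\,b/(b+y)$. So $G_z$ decreases for $y\ge3m^2$, while for $0\le y\le3m^2$,
$$G_z(y)=\frac q2\big[Y^*(z)^2-\{y-Y^*(z)\}^2\big]+O(qm^6/b).$$
Truncating $Y$ at $3m^2$ cannot decrease (12). It either leaves the array unchanged or produces a forbidden value. By (11), the quantity (12) is thus at most $L_0+m^5\iota+O(1)$, where
$$L_0=M\log\beta_0-\beta_0|W|+\frac q2\sum_z\big[Y^*(z)^2-\{Y^0(z)-Y^*(z)\}^2\big]$$
is known. Averaging over the parents gives the same upper bound for $\log p_X(x)$.

For the lower bound, take an array $Y$ attaining (11). Consider the event that there are exactly $\partial Y(z)$ parents in each box
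$$(z_1-2/w,\,z_1-1/w]\times(z_2-2/w,\,z_2-1/w]\times[0,1/w]^{d-2},$$
and none elsewhere. There are at most $3m^2$ parents in all, so this event has probability $\exp\{-O(m^2\log w)\}$.

On this event, $Y(t_i)=Y(z)$ for all the events placed at $z$. Each parent contributes $O(m^2/w)$ to $\int_WY-\sum_zY(z)$. So the conditional log-likelihood is within $O(m^4)$ of (12). Combining the two bounds,
$$\log p_X(x)=L_0+m^5\iota+O(m^4),$$
with a constant depending only on $A$ and $d$. For large $m$, an approximation of $p_X(x)$ within a factor of two determines the integer $\iota$. $\square$
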